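# Learning an Ultra-Local Model at All Orders with One Nonlinear Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-time model-free control predicts the unknown term of an ultra-local model with an observer whose error is bounded by a finite difference of some chosen order. This work asks what it costs not to choose the order. Observers may be nonlinear and time-varying. They must have Lipschitz gain at most $\mu>1$ with respect to their data, and settling times independent of the signal. Accuracy at order $n$ is measured by the bandwidth below which the error bound of that order guarantees attenuation. As $n\to\infty$, the best bandwidth for a known order is asymptotic to $\beta(\mu)/n$, where $\beta(\mu)$ is defined by an extremal problem for the hyperbolic cosine. For one observer serving all orders, the supremum of the achievable constants is exactly $\beta(\mu)/2$. It is approached by a min–max of finite impulse response filters whose memory grows with time. For a linear observer the constant is zero.

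The nonlinear observer is then used in a tracking controller for difference models with measured state. The plant must have relative input-gain mismatch below one and a small Lipschitz constant in the state. Without noise, the ultimate tracking error is exponentially small in the sampling rate when the unknown term along the reference is band-limited, and root-exponentially small when it is bounded and analytic in a strip.

## 1. Introduction

Model-free control replaces unknown input-output dynamics by an ultra-local model, in which one unknown signal $F_k$ collects everything except a designed input term [1]. An observer predicts $F_k$ from its past, and the controller cancels the prediction. Sanyal [2] proposed nonlinear observers of first and second order, meant to have errors bounded in terms of $\Delta F$ and $\Delta^2F$ after a finite time, and indicated how to continue to higher orders. The designer therefore has to choose an order for a signal that is, by assumption, unknown. We ask whether one observer can deliver the bounds of all orders, and at what price.

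The obstacle is sensitivity. Polynomial extrapolation of order $n$ amplifies errors in its data by $2^n-1$. Since $F_k$ contains the mismatch between the true and designed input gains, this amplification also shrinks the gain margin. Teng et al. [3] analyze this coupling for the first-order observer. The linear regime of the recent third-order scheme of Zapf et al. [4] is stable only for gain ratios between $1/2$ and $8/7$.

Filters of high order and bounded gain are known from sigma-delta quantization, through work of Güntürk [5] and of Deift, Güntürk and Krahmer [6]. They use a different filter for each order. Seeber and Haimovich [7] found a sharp cost of adaptation, and an obstruction to linearity, for first-order differentiation with unknown noise level. Their later work [8] treats any fixed order. Adaptation to unknown smoothness under random noise is a classical subject in statistics [9, 10]. To our knowledge, the present problem, with unboundedly many orders and a fixed worst-case gain, has not been treated.

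Suppose the error is at most $C_n\max|\Delta^nF|$ after a settling time independent of $F$, and call $\omega_n=C_n^{-1/n}$ the bandwidth at order $n$. For observers of Lipschitz gain at most $\mu>1$, we obtain the following sharp constants.

| Class of observers | Supremal asymptotic value of $n\omega_n$ |
|---|---|
| A separate observer for each order | $\beta(\mu)$ |
| One observer for all orders | $\beta(\mu)/2$ |
| One linear observer for all orders | $0$ |

Here $0<\beta(\mu)\le\frac{\pi}{8}\operatorname{arcosh}^2\mu$, with equality along a sequence of gains tending to one. The first row is a benchmark, and the other two are the main result. At high orders, ignorance of the order costs a nonlinear observer a doubling of the sampling rate. No fixed increase of the sampling rate compensates a linear observer. We also prove a closed-loop bound under the plant assumptions stated in the abstract, without assuming that the closed-loop signal $F_k$ varies slowly.

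Several tools come from elsewhere. Pairwise linear estimators are used by Cai and Low [10], and their min–max aggregation by Juditsky and Nemirovski [11]. The duality argument is standard in optimal recovery [12]. Lemma 2 uses the heat–wave transmutation formula [13], and Lemma 4 uses techniques from the ideal theory of absolutely convergent Taylor series [14]. The linear obstruction is of Denjoy–Carleman type [15]. The new point is that widely separated orders draw additively on one attenuation budget, and that a nonlinear observer has to pay for exactly two of them.

Section 2 formulates the problem, and Section 3 gives the basic results on filters. Section 4 establishes the limits on observers. Section 5 constructs the nonlinear observer, and Section 6 closes the loop. Section 7 works out a pendulum example, and Section 8 concludes.

## 2. System assumptions and problem statement

Fix a norm $|\cdot|$ on $\mathbb R^l$. Write $\Delta y_k=y_{k+1}-y_k$ and $y_k^{(j)}=\Delta^jy_k$ for $k\ge0$. As in [2], the system has outputs $y_k\in\mathbb R^l$, inputs $u_k\in\mathbb R^m$, and dynamics

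$$y_k^{(\nu)}=\varpi(x_k,u_k,t_k),\qquad x_k=\big(y_k,y_k^{(1)},\dots,y_k^{(\nu-1)}\big),\tag{1}$$

where $\nu$ is known and $\varpi$ is not. The norm of $x_k$ is the largest norm of its $\nu$ blocks. A designed matrix $G\in\mathbb R^{l\times m}$ of full row rank defines the ultra-local model

$$y_k^{(\nu)}=F_k+Gu_k.\tag{2}$$

**Assumption 1.** At step $k$ the controller receives $x_k+\eta_k$, where the noise $\eta$ is bounded.

Thus $F_0,\dots,F_{k-1}$ are known at step $k$, and the error in $F_j$ is at most $|\eta_j|+|\eta_{j+1}|$. Until Section 6, $F$ is an arbitrary sequence.

An *observer* is a sequence of maps $\Pi_k$ producing an estimate $\hat F_k=\Pi_kF$ from $F_0,\dots,F_{k-1}$. It is *linear* if every $\Pi_k$ is linear. It has *gain at most* $\mu$ if

$$|\Pi_kF-\Pi_kF'|\le\mu\max_{j<k}|F_j-F'_j|\quad\text{for all }F,F',k.\tag{3}$$

For $n\ge1$, let $C_n(\Pi)$ be the infimum of the constants $C$ for which there is a $k_0\ge n$ such that

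$$|\Pi_kF-F_k|\le C\max_{0\le j\le k-n}|\Delta^nF_j|\quad\text{for all }F\text{ and all }k\ge k_0.\tag{4}$$

Sequences supported at the single index $k$ show that $C_n\ge1$. The *bandwidth* is $\omega_n(\Pi)=C_n(\Pi)^{-1/n}$, taken to be zero if no $C$ exists. A unit sinusoid of $\omega$ radians per sample is predicted with ultimate error at most $(\omega/\omega_n)^n$.

**Problem 1.** Given $\mu>1$, determine how large the bandwidths of one observer of gain at most $\mu$ can be as $n\to\infty$. Compare this with observers designed for a known order, and decide whether nonlinearity is needed.

**Remark 1.** We take (4) as a specification and use no convergence result from [2]. The first-order observer there has error dynamics
$$e^F_{k+1}=\mathcal D(e^F_k)e^F_k-\Delta F_k,\qquad \mathcal D(\xi)=\frac{|\xi|^a-\lambda}{|\xi|^a+\lambda},$$
with $0<a<1$ and $\lambda>0$. In the scalar case, $e^F_k=(-1)^k\rho$ is a solution when $\Delta F_k=(-1)^k\,2\rho^{1+a}/(\rho^a+\lambda)$. Letting $\rho\downarrow0$ shows that this observer has $C_1=\infty$.

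**Remark 2.** Setting $\mathcal D=0$ in [2] gives polynomial extrapolation, which has $C_n=1$ and gain $2^n-1$. If $F_k=\delta Gu_k$ and $Gu_k=-\hat F_k$, its characteristic equation in the delay variable is $1+\delta(1-(1-z)^n)=0$. For $\delta>1/(2^n-1)$ there is a root in $(-1,0)$, and hence a growing mode. This is the reason for imposing (3).

## 3. Low-frequency attenuation with bounded gain

For a function on the unit circle, $\|f\|$ denotes the sum of the moduli of its Fourier coefficients. This norm is submultiplicative. A *filter* is a real power series $H=1-\sum_{j\ge1}a_jz^j$ with $\|H\|<\infty$. Power series act on sequences with $z$ as the delay, and sequences vanish at negative indices.

The linear observer $\hat F=(1-H)F$ has gain at most $\|H-1\|$, and $F-\hat F=HF$. If $H$ is a polynomial divisible by $(1-z)^n$ and $k\ge\deg H$, then

$$|(HF)_k|\le\Big\|\frac{H}{(1-z)^n}\Big\|\ \max_{k-\deg H\le j\le k-n}|\Delta^nF_j|.\tag{5}$$

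We also use the variable
$$v=v(z)=\frac{1+z}{2(1-z)},$$
which maps the unit disc onto the right half-plane.

### 3.1 The constant $\beta(\mu)$

Let $X(\mu)$ be the supremum of the $X\ge0$ for which there are real $a_j$ with $\sum|a_j|\le\mu$ and

$$\cosh t=\sum_{j\ge1}a_j\cos\big(t\sqrt{j-1}\big)\quad\text{for }|t|\le X.\tag{6}$$

Define
$$\beta(\mu)=\frac\pi8X(\mu)^2.$$

**Lemma 1.** *For $\mu>1$ we have $0<X(\mu)\le\operatorname{arcosh}\mu$. Equality holds on the right when $\mu=\cosh(\pi/\sqrt\sigma)$ for a positive integer $\sigma$. If $0\le X<X(\mu)$, then (6) has a solution with $\sum|a_j|<\mu$.*

*Proof.* Evaluating (6) at $t=X$ gives $\cosh X\le\mu$. For $X=\pi/\sqrt\sigma$, the Fourier series of $\cosh$ on $[-X,X]$ is
$$\cosh t=\frac{\sinh X}{X}\Big(1+2\sum_{i\ge1}\frac{(-1)^i}{1+\sigma i^2}\cos\big(t\sqrt{\sigma i^2}\big)\Big).$$
This has the form (6). All its terms are positive at $t=X$, so $\sum|a_j|=\cosh X$. This proves the equality case, and taking $\sigma$ large proves positivity.

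Finally, take a solution on $[-X-s,X+s]$ with $s>0$. Averaging (6) at $t+s$ and $t-s$ shows that the coefficients $a_j\cos(s\sqrt{j-1})/\cosh s$ solve (6) on $[-X,X]$. Their absolute sum is at most $\mu/\cosh s$. ∎

The delays $1+\sigma i^2$ in this proof are the ones used by Güntürk [5].

**Lemma 2.** *Let $H=1-\sum a_jz^j$ be a filter, $X>0$ and $c=X^2/4$. The following are equivalent:*

1. *Identity (6) holds.*
2. *$He^{cv}$ is bounded for $z\in[0,1)$.*
3. *$He^{cv}$ is bounded for $|z|<1$.*

*Proof.* We use the Phragmén–Lindelöf principle in this form: an analytic function of at most exponential growth in a quadrant, continuous up to the edges and bounded on them, is bounded.

Let $\phi(t)=\cosh t-\sum a_j\cos(t\sqrt{j-1})$. This function is continuous and even, with $|\phi(t)|\le\|H\|e^{|t|}$. Termwise integration gives

$$e^sH(e^{-s})=\frac1{\sqrt{\pi s}}\int_0^\infty e^{-t^2/(4s)}\phi(t)\,dt,\qquad s>0.\tag{7}$$

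Since $v(e^{-s})=1/s+O(s)$, statement 2 says that (7) is $O(e^{-c/s})$ as $s\downarrow0$. The contribution of $t\ge X$ always satisfies this bound, because $t^2\ge X^2+(t-X)^2$ there. Hence 1 implies 2.

Conversely, if 2 holds, the contribution of $[0,X]$ satisfies the same bound. The entire function
$$g(\zeta)=\int_0^Xe^{(X^2-t^2)\zeta}\phi(t)\,dt$$
therefore tends to zero as $\zeta=1/(4s)\to+\infty$. It has exponential type and is bounded in the closed left half-plane. The principle bounds it in the other two quadrants, so $g=0$ by Liouville's theorem. Differentiating at zero shows that $\phi$ is orthogonal on $[0,X]$ to all polynomials in $t^2$. Thus $\phi=0$ there, which is 1.

As a function of $v$, the product $He^{cv}$ has at most exponential growth and is bounded on the imaginary axis. Under 2 it is also bounded on the positive axis, so the principle gives 3. Clearly 3 implies 2. ∎

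### 3.2 The attenuation budget

**Lemma 3.** *Let $H_i$ be filters with $\|H_i-1\|\le\mu$. Let $w_i\ge0$ be integrable functions supported in $[-\delta_i,\delta_i]$, where $\delta_i\to0$. If*
$$|H_i(e^{\mathrm i\theta})|\le(1+\mu)e^{-w_i(\theta)}\quad\text{for almost every }\theta\in[-\pi,\pi],$$
*then $\limsup_i\int w_i\,d\theta\le2\beta(\mu)$.*

*Proof.* Suppose $\int w_i\ge I>0$ along a subsequence. Pass to a further subsequence on which every coefficient converges. The limit is a filter $H$ with $\|H-1\|\le\mu$, and $H_i(r)\to H(r)$ for $0\le r<1$.

Let $P_r$ be the Poisson kernel, so that $P_r(0)=2v(r)$. Subharmonicity gives
$$\log|H_i(r)|\le\log(1+\mu)-\frac{I}{2\pi}P_r(\delta_i).$$
In the limit, $|H(r)|\le(1+\mu)e^{-Iv(r)/\pi}$. Lemma 2 yields $I/\pi\le X(\mu)^2/4$, that is, $I\le2\beta(\mu)$. ∎

### 3.3 Filter design within the budget

The next lemma replaces the factor $e^{-cv}$ of a filter by a rational high-pass factor, with only a small change in the coefficients. It needs two elementary facts.

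First, let $E_r=(1-z)/(1-rz)$ for $0\le r<1$, so that $\|E_r\|=2$. For every filter with $H(1)=0$ and every fixed $j$,

$$\|HE_r^j-H\|\to0\quad\text{as }r\uparrow1.\tag{8}$$

Indeed, $(1-z)Q(E_r-1)=-(1-r)zQE_r$ tends to zero for each polynomial $Q$, and $H$ is a norm limit of polynomials $(1-z)Q$. This proves the case $j=1$, and telescoping proves the rest.

Second, if $f$ is continuously differentiable on the circle and $J\ge1$ is an integer, then

$$\|f\|\le(2J+1)\sup|f|+\sqrt{2/J}\,\sup|f'|.\tag{9}$$

This follows by applying Cauchy–Schwarz and Parseval to the coefficients with indices of modulus greater than $J$.

**Lemma 4.** *Let $c\ge0$, and let $H$ be a filter with $H(1)=0$ and $He^{cv}$ bounded in the disc. For all $\varepsilon,M>0$ there are $\delta,M'>0$ with the following property.*

*Let $\xi_1,\dots,\xi_N$ be any list of numbers with positive real parts that is invariant under conjugation, and put $B=\prod_j(1+\xi_jv)^{-1}$. Suppose that*

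$$\max_j|\xi_j|\le\delta,\qquad\Big|\sum_j\xi_j-c\Big|\le\delta,\tag{10}$$

*and that, for all imaginary $v$,*

$$|B|\le1,\qquad\sum_j\frac{|\xi_j|}{|1+\xi_jv|}\le M(1+|v|).\tag{11}$$

*Then there is a polynomial filter $\tilde H$, divisible by $(1-z)^N$, with $\|\tilde H-H\|\le\varepsilon$ and*

$$\Big\|\frac{\tilde H}{(1-z)^n}\Big\|\le M'nS_n\quad(1\le n\le N),\qquad S_n:=\sup_{|z|=1}\frac{|B|}{|1-z|^n}.\tag{12}$$

*Proof.* On the circle, $|e^{\pm cv}|=1$ and $dv/dz=(1-z)^{-2}$. Hence $(1-z)^3e^{\pm cv}$ is continuously differentiable there, and has finite norm by (9).

The function $U=(1-z)^3He^{cv}$ is bounded and analytic, and its boundary values have finite norm. It is therefore a real power series of finite norm. For $r<1$ put
$$W=\frac{U}{(1-rz)^6},\qquad R=W(1-z)^3B.$$
Since $W(1-z)^3e^{-cv}=HE_r^6$,

$$\|R-H\|\le\|HE_r^6-H\|+\|W\|\,\|f\|,\qquad f:=(1-z)^3(B-e^{-cv}).\tag{13}$$

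As a function of $z$, $B$ is real rational, has no pole in the closed disc, and vanishes to order $N$ at $z=1$. On the circle $1+|v|\le3/|1-z|$, so (11) gives

$$|dB/dz|\le3M|B|\,|1-z|^{-3}.\tag{14}$$

Thus $\sup|f'|$ is bounded in terms of $M$ and $c$ alone.

We claim that $\sup|f|\to0$ as $\delta\to0$, uniformly over the admissible lists. Near $z=1$, use $|f|\le2|1-z|^3$. Away from $z=1$, the variable $v$ is bounded. Setting $v=0$ in (11) gives $\sum|\xi_j|\le M$, so
$$\log B=-v\sum\xi_j+O(|v|^2M\delta)=-cv+O(\delta).$$
This proves the claim. By (9), $\|f\|\to0$ uniformly as well.

Choose first $r$, using (8), and then $\delta$. By (13) and $|R(0)-1|\le\|R-H\|$, we can ensure that $R(0)\ge1/2$ and $\|R/R(0)-H\|\le\varepsilon/2$.

For $1\le n\le N$ we have $R/(1-z)^n=Wf_n$, where $f_n=(1-z)^{3-n}B$. By (14),
$$|f_n|\le8S_n,\qquad|f_n'|\le(4|n-3|+3M)S_n.$$
Inequality (9) with $J=1$ now gives (12) for $R/R(0)$, with a constant independent of $n$ and of the list.

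Finally, let $Q$ be a Taylor polynomial of $Wf_N/R(0)$ and set $\tilde H=(1-z)^NQ$. As the degree increases, $\tilde H/(1-z)^n$ converges in norm to $R/(R(0)(1-z)^n)$ for each $0\le n\le N$. A sufficiently high degree gives the lemma, after doubling the constant. ∎

The high-pass factors we need are the classical Butterworth filters.

**Lemma 5.** *For $b>0$, let $B_n$ correspond to the list*
$$\xi_j=\frac bn\zeta_j,\qquad\zeta_j=\exp\frac{\mathrm i\pi(2j-n-1)}{2n},\qquad1\le j\le n.$$
*Then $\sum\xi_j\to2b/\pi$ as $n\to\infty$, condition (11) holds with $M=2b+2b^2$, and*
$$\sup_{|z|=1}\frac{|B_n|}{|1-z|^n}\le e^{b^2/8}\Big(\frac nb\Big)^n.$$

*Proof.* The geometric sum $\sum\zeta_j=1/\sin(\pi/2n)$ gives the limit. Put $\omega=b/n$. For imaginary $v$, the Butterworth identity is $|B_n|^{-2}=1+|\omega v|^{2n}$, so $|B_n|\le1$.

If $|\omega v|\le1/2$, the sum in (11) is at most $2b$. Otherwise, use $|1+\xi_jv|\ge\operatorname{Re}\zeta_j\ge\sin(\pi/2n)\ge1/n$. This bounds the sum by $bn\le2b^2|v|$.

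At $z=e^{\mathrm i\theta}$ we have $|1-z|=2|\sin(\theta/2)|$ and $|1-z||v|=|\cos(\theta/2)|$. Therefore
$$\frac{|1-z|^n}{|B_n|}\ge\max\big(2|\sin(\theta/2)|,\ \omega|\cos(\theta/2)|\big)^n\ge\big(\omega^{-2}+\tfrac14\big)^{-n/2}.$$
The last assertion follows from $(1+\omega^2/4)^{n/2}\le e^{b^2/8}$. ∎

## 4. Limits on estimation of the ultra-local model

Any two of the guarantees of a nonlinear observer can be realized by one linear filter.

**Lemma 6.** *Let $\Pi$ have gain at most $\mu$, and let $C>C_n(\Pi)$ and $C'>C_p(\Pi)$. There is a polynomial filter $H$, divisible by $(1-z)^{\max(n,p)}$, with*
$$\|H-1\|\le\mu,\qquad\|H/(1-z)^n\|\le C,\qquad\|H/(1-z)^p\|\le C'.$$

*Proof.* Fix $k$ beyond both settling times. Apply (3) and (4) to scalar sequences $f,g\in\mathbb R^{k+1}$ multiplied by a fixed unit vector. The triangle inequality gives
$$|f_k-g_k|\le\mu\max_{j<k}|f_j-g_j|+C\max_{j\le k-n}|\Delta^nf_j|+C'\max_{j\le k-p}|\Delta^pg_j|.$$
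So $f_k-g_k$ is a well-defined linear functional of the three vectors on the right, dominated by the displayed norm. By the Hahn–Banach theorem it extends to all triples of vectors with the same bound.

Consequently there are polynomials $A,Q,Q'$, of degrees at most $k$, $k-n$, $k-p$ and norms at most $\mu,C,C'$, with $A(0)=0$ and
$$f_k-g_k=\big(A(f-g)\big)_k+\big(Q(1-z)^nf\big)_k-\big(Q'(1-z)^pg\big)_k.$$
Taking $g=0$ and then $f=0$ gives $1-A=(1-z)^nQ=(1-z)^pQ'$. Set $H=1-A$. ∎

For fixed $b>0$, define
$$w_n(\theta)=n\log^+\frac{b}{n|\theta|}.$$
This function is supported in $[-b/n,b/n]$ and has integral $2b$. If both $n\omega_n(\Pi)$ and $p\omega_p(\Pi)$ exceed $b$, Lemma 6 applies with $C=(n/b)^n$ and $C'=(p/b)^p$. Since $|1-e^{\mathrm i\theta}|\le|\theta|$, it gives a filter with

$$\|H-1\|\le\mu,\qquad|H(e^{\mathrm i\theta})|\le(1+\mu)e^{-\max(w_n(\theta),\,w_p(\theta))}.\tag{15}$$

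### 4.1 Observers of known order

**Proposition 1.** *Let $\mu>1$. With the supremum taken over observers of gain at most $\mu$,*
$$\lim_{n\to\infty}n\sup_\Pi\omega_n(\Pi)=\beta(\mu).$$
*The same limit holds for observers given by polynomial filters.*

*Proof.* Suppose $n\sup_\Pi\omega_n(\Pi)>b>0$ for infinitely many $n$. Then (15) with $p=n$, together with Lemma 3, gives $2b\le2\beta(\mu)$.

Conversely, let $0<b<\beta(\mu)$, so that $c=2b/\pi<X(\mu)^2/4$. Lemmas 1 and 2 give a filter with $\|H-1\|<\mu$ and $He^{cv}$ bounded. Setting $t=0$ in (6) gives $H(1)=0$. For large $n$, apply Lemma 4 to $B_n$ with $\varepsilon=\mu-\|H-1\|$. By (5) and Lemma 5, the resulting observer has gain at most $\mu$ and $C_n=O(n(n/b)^n)$. Taking $n$th roots and letting $b\uparrow\beta(\mu)$ completes the proof. ∎

### 4.2 One observer for all orders

**Theorem 1.** *Every observer of gain at most $\mu>1$ satisfies*
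$$\limsup_{n\to\infty}n\,\omega_n(\Pi)\le\beta(\mu)/2.$$

*Proof.* Suppose $n\omega_n(\Pi)>b>0$ for all $n$ in an infinite set $\mathcal N$. For $n,p\in\mathcal N$,
$$\int\max(w_n,w_p)=4b-\int\min(w_n,w_p)\ge4b-\int_{|\theta|\le b/p}w_n.$$
For each $n\in\mathcal N$, choose $p>n$ in $\mathcal N$ so that the last integral is at most $1/n$. Lemma 3, applied to the corresponding filters (15), gives $4b\le2\beta(\mu)$. ∎

### 4.3 One linear observer for all orders

**Theorem 2.** *Let $\mu>1$. Every linear observer of gain at most $\mu$, time-varying or not, satisfies*
$$\sum_{n\ge1}\omega_n\le e\pi\log(1+\mu)\qquad\text{and}\qquad n\omega_n\to0.$$
*Conversely, let $(\rho_n)$ be positive, nonincreasing and summable. Then some linear observer of gain at most $\mu$ has $\omega_n\ge\rho_n$ for all large $n$.*

*Proof.* Restrict the data to multiples of a unit vector, and apply a norming functional of that vector to the output. At time $k$ the resulting scalar observer is given by a polynomial filter $H_k$ with $\|H_k-1\|\le\mu$. Put
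$$\mathcal E(\theta)=\limsup_k|H_k(e^{\mathrm i\theta})|,\qquad w=\log\frac{1+\mu}{\mathcal E}\ge0.$$
Since $H_k(0)=1$, Jensen's formula gives $\int\log|H_k|\,d\theta\ge0$. By Fatou's lemma,

$$\int_{-\pi}^{\pi}w\,d\theta\le2\pi\log(1+\mu).\tag{16}$$

If $C_n<\infty$, applying (4) to sinusoids of every phase gives $\mathcal E(\theta)\le C_n|\theta|^n$. Hence $w\ge n$ for $|\theta|\le\omega_n/e$, and the set $\{w\ge n\}$ has measure at least $2\omega_n/e$. These measures sum to at most $\int w$, which proves the first bound. Also $2n\omega_n/e\le\int_{\{w\ge n\}}w\to0$.

For the converse, use Lemma 4 with $H=1-z$, $c=0$, $M=1$ and $\varepsilon=\mu-1$. Put $\xi_j=\min(\delta',2\rho_j)$, with $\delta'>0$ so small that $\sum_j\xi_j\le\min(\delta,1)$. Every initial segment of this sequence satisfies (10) and (11). Moreover,
$$|1-z|^2|1+\xi_jv|^2=4\sin^2(\theta/2)+\xi_j^2\cos^2(\theta/2)\ge\xi_j^2,$$
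so $S_n\le\xi_n^{-n}$.

At time $k$, use the filter for the first $N_k$ terms, where $N_k\to\infty$ slowly enough that its degree is at most $k$. Output zero until such a filter is available. Then $C_n\le M'n(2\rho_n)^{-n}\le\rho_n^{-n}$ for all large $n$. ∎

## 5. A nonlinear observer of all orders

The following observer shows that Theorem 1 is sharp. It differs from a fixed linear observer by a term of arbitrarily small gain.

**Theorem 3.** *Let $\mu>1$ and $0<b<\beta(\mu)/2$. There is a filter $H$, with $H(1)=0$ and $\|H-1\|<\mu$, such that for every $0<\varepsilon\le\mu-\|H-1\|$ there is an observer*
$$\Pi_kF=\big((1-H)F\big)_k+\Lambda_kF$$
*with the following properties.*

*(a) $\Lambda$ has gain at most $\varepsilon$, so $\Pi$ has gain at most $\mu$. If $F-F'$ is bounded, then*
$$\limsup_k|\Lambda_kF-\Lambda_kF'|\le\varepsilon\limsup_k|F_k-F'_k|.$$

*(b) There are a constant $M_0$ and times $k_n$ such that, for all $n\ge1$, all $k\ge k_n$ and all $F$,*

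$$|\Pi_kF-F_k|\le M_0\Big(\frac nb\Big)^n\max_{k/2\le j\le k-n}|\Delta^nF_j|.\tag{17}$$

*In particular, $\liminf_n n\omega_n(\Pi)\ge b$, and every polynomial sequence is predicted exactly after a time depending only on its degree.*

*Proof.* Fix $b'\in(b,\beta(\mu)/2)$, so that $c=4b'/\pi<X(\mu)^2/4$. Lemmas 1 and 2 give a filter with $H(1)=0$, $\|H-1\|<\mu$ and $He^{cv}$ bounded. Choose $\kappa$ with $\kappa^{-1}|\cdot|_\infty\le|\cdot|\le\kappa|\cdot|_\infty$.

Form the products $B_nB_p$ from Lemma 5 with parameter $b'$. They satisfy (11) with one constant $M$. For any given $\delta$, they satisfy (10) once $n,p\ge n_0$, for a suitable $n_0$. Lemma 4 therefore provides polynomial filters $H_{np}=H_{pn}$, for $n,p\ge n_0$, with

$$\|H_{np}-H\|\le\frac{\varepsilon}{\kappa^2},\qquad\Big\|\frac{H_{np}}{(1-z)^n}\Big\|\le M'n\,e^{b'^2/8}\Big(\frac n{b'}\Big)^n\le M_1\Big(\frac nb\Big)^n.\tag{18}$$

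The constant $M_1$ depends on neither $n$ nor $p$.

Let $N_k$ be the largest $N\in[n_0,k]$ such that $\deg H_{np}\le k/2$ for all $n_0\le n,p\le N$. It exists for all large $k$ and tends to infinity. Until it exists, put $\Lambda_k=0$. Afterwards define, component by component,

$$\Pi_kF=\min_{n_0\le n\le N_k}\ \max_{n_0\le p\le N_k}\big((1-H_{np})F\big)_k.\tag{19}$$

Then $\Lambda_kF=\min_n\max_p((H-H_{np})F)_k$. Each $H-H_{np}$ has zero constant term, and minima and maxima preserve a common Lipschitz bound. The first inequality in (18) thus gives gain at most $\varepsilon$.

The coefficients of $H-H_{np}$ at delays greater than $k/2$ are those of $H$. Their absolute sum tends to zero as $k\to\infty$, uniformly in $n,p\le N_k$. This proves the limit inequality in (a).

For (b), fix $q\in[n_0,N_k]$. In each component, (19) implies
$$\min_n\big((1-H_{nq})F\big)_k\ \le\ \Pi_kF\ \le\ \max_p\big((1-H_{qp})F\big)_k.$$
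By symmetry, every filter on either side satisfies the order-$q$ bound in (18). Subtracting $F_k$ and applying (5) gives (17) at order $q$, with constant $\kappa^2M_1$. The finitely many orders $q<n_0$ follow from $\Delta^{n_0}=\Delta^{n_0-q}\Delta^q$, after increasing the constant. ∎

**Remark 3.** The observer (19) is continuous and piecewise linear, and never selects an order. Stopping $N_k$ at a value $N$ makes it eventually time-invariant with finite memory. It then satisfies (17) for $n\le N$, with $M_0$ independent of $N$.

## 6. Model-free feedback tracking control

In closed loop, $F_k$ depends on the estimate through the input, so smoothness of $F$ cannot be assumed. This section shows that smoothness along the desired trajectory is enough.

### 6.1 Output trajectory tracking

Fix a right inverse $G^\dagger$ of $G$ and apply $u_k=G^\dagger\tau_k$. Then $F_k=\Phi_k(x_k,\tau_k)$, where
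$$\Phi_k(x,\tau)=\varpi(x,G^\dagger\tau,t_k)-\tau.$$

**Assumption 2.** There are $\gamma\in(0,1)$ and $L\ge0$ such that, for all arguments and all $k$,
$$|\Phi_k(x,\tau)-\Phi_k(x',\tau')|\le L|x-x'|+\gamma|\tau-\tau'|.$$

For differentiable $\varpi$, the number $\gamma$ bounds the relative mismatch $(\partial_u\varpi)G^\dagger-I$. The constant $L$ becomes small under fast sampling. Indeed, the forward-difference model with step $h\le1$ has
$$\varpi=h^\nu\psi\big(y,\,y^{(1)}/h,\dots,y^{(\nu-1)}/h^{\nu-1},u,t\big),$$
so $L=O(h)$ if $\psi$ is uniformly Lipschitz in the state.

Let $y^d$ be the desired output, with state $x^d$, and put $\tilde y=y-y^d$ and $\tilde x=x-x^d$. Since $\gamma<1$, the contraction principle gives a unique $\tau^d_k$ with
$$\tau^d_k+\Phi_k(x^d_k,\tau^d_k)=(y^d_k)^{(\nu)}.$$
Define $F^d_k=\Phi_k(x^d_k,\tau^d_k)$. This sequence does not depend on the observer, and the controller does not know it.

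For $0<\alpha<1$, the control law is

$$\tau_k=(y^d_k)^{(\nu)}-\Pi_kF^{\mathrm m}-K(\tilde x_k+\eta_k),\qquad K\tilde x_k=\sum_{j=1}^{\nu}\binom\nu j\alpha^j\tilde y_k^{(\nu-j)},\tag{20}$$

where $F^{\mathrm m}$ is the measured version of $F$.

**Theorem 4.** *Let $0<\gamma<1$, $1<\mu<1/\gamma$ and $0<b<\beta(\mu)/2$. There are an observer from Theorem 3 and constants $\alpha,L_0,M_2>0$, depending only on $\gamma,\mu,b,\nu$ and the norm, with the following property. For every system satisfying Assumptions 1 and 2 with $L\le L_0$, every desired trajectory and every initial state, the law (20) gives*

$$\limsup_k|\tilde x_k|\le M_2\Big(\inf_{n\ge1}\Big(\frac nb\Big)^n\limsup_k|\Delta^nF^d_k|+\limsup_k|\eta_k|\Big).\tag{21}$$

*Proof.* We may assume that the right side is finite. Take $H$ from Theorem 3, and choose $\varepsilon$ there so small that
$$\gamma\big(\mu+(1+2^\nu)\varepsilon\big)<1.$$
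Put $A=1-H$, $d=F-F^d$, $\lambda_k=\Lambda_kF-\Lambda_kF^d$, and
$$g_k=(\Pi_kF^d-F^d_k)+(\Pi_kF^{\mathrm m}-\Pi_kF)+K\eta_k.$$
By Theorem 3 and Assumption 1, $g$ is bounded. Moreover, $\limsup|g_k|$ is at most a constant times the bracket in (21).

Substituting in (20) and (2) gives

$$\tau-\tau^d=-(Ad+\lambda+g+K\tilde x),\qquad(\Delta+\alpha)^\nu\tilde y=Hd-\lambda-g=:s.\tag{22}$$

The second equation is a stable linear recursion. Up to exponentially decaying terms from the initial state,
$$\tilde y^{(j)}=\frac{z^{\nu-j}(1-z)^j}{(1-(1-\alpha)z)^\nu}\,s\quad(0\le j<\nu),\qquad K\tilde x=Ts,$$
where $T=1-E_{1-\alpha}^\nu$. Let $\Gamma_\alpha$ be the largest norm of these $\nu$ fractions. We have $\|T\|\le1+2^\nu$, and (8) gives $\|TH\|\to0$ as $\alpha\to0$. Choose $\alpha$, and then $L_0$, so that
$$\chi:=\gamma\big(\mu+\|TH\|+(1+2^\nu)\varepsilon\big)+L_0\Gamma_\alpha(1+\mu)<1.$$

Write $\langle d\rangle=\max_{j\le k}|d_j|$. Theorem 3(a) gives
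$$\langle Ad+\lambda\rangle\le\mu\langle d\rangle,\qquad\langle s\rangle\le(1+\mu)\langle d\rangle+\langle g\rangle,$$
$$\langle Ts\rangle\le\|TH\|\langle d\rangle+(1+2^\nu)\big(\varepsilon\langle d\rangle+\langle g\rangle\big).$$
Assumption 2 gives $|d_j|\le\gamma|\tau_j-\tau^d_j|+L_0|\tilde x_j|$. Combining these inequalities with (22),

$$\langle d\rangle\le\chi\langle d\rangle+M_3\langle g\rangle+\langle o\rangle,\tag{23}$$

where $M_3$ depends only on the design and $o$ is an exponentially decaying sequence. Since $\chi<1$ and $k$ is arbitrary, $d$ is bounded.

With boundedness established, the same inequalities hold with $\langle\cdot\rangle$ read as $\limsup|\cdot|$. This uses summability of the linear filters and the second part of Theorem 3(a). Now $\langle o\rangle=0$, so (23) gives $\langle d\rangle\le M_3\langle g\rangle/(1-\chi)$. Finally, $\langle\tilde x\rangle\le\Gamma_\alpha\langle s\rangle$ gives (21). ∎

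### 6.2 Accuracy under fast sampling

**Corollary 1.** *In Theorem 4, let $\eta=0$ and $F^d_k=\varphi(kh)$ for a smooth function $\varphi$.*

*(a) If $\varphi$ is a polynomial of any degree, then $\tilde x_k\to0$.*

*(b) If $\sup|d^n\varphi/dt^n|\le S\Omega^n$ for all $n\ge1$, and $h\le b/(e\Omega)$, then*
$$\limsup_k|\tilde x_k|\le eM_2S\exp\Big(-\frac{b}{e\Omega h}\Big).$$

*(c) If $\sup|d^n\varphi/dt^n|\le Sn!\rho^{-n}$ for all $n\ge1$, and $h\le b\rho/e^2$, then*
$$\limsup_k|\tilde x_k|\le e^2M_2S\exp\Big(-\frac2e\sqrt{\frac{b\rho}{h}}\Big).$$

*Proof.* Part (a) is immediate from (21). For the others, use $|\Delta^nF^d_k|\le h^n\sup|d^n\varphi/dt^n|$.

In (b), take $n=\lfloor b/(e\Omega h)\rfloor$, for which $(n\Omega h/b)^n\le e^{-n}$. In (c), use $n!\le n^n$ and take $n=\lfloor e^{-1}\sqrt{b\rho/h}\rfloor$, for which $(n^2h/(b\rho))^n\le e^{-2n}$. ∎

By Bernstein's inequality, (b) covers bounded band-limited functions. By Cauchy's estimates, (c) covers bounded analytic functions on a strip. The controller uses none of $S,\Omega,\rho$. Root-exponential rates like the one in (c) also govern stable approximation of analytic functions from equispaced samples [16].

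**Remark 4.** No fixed linear observer of finite gain gives a bound of type (b) in the law (20). For the plant $\varpi=f_k+Gu_k$ without noise, we have $(\Delta+\alpha)^\nu\tilde y=f-\hat F$. Such a bound, applied to $f_k=\cos k\theta$ and $f_k=\sin k\theta$, would imply $\mathcal E(\theta)=O(e^{-c/|\theta|})$ near zero for some $c>0$. This contradicts (16).

## 7. Example: a pendulum with nonlinear friction

Consider the forward-difference model of a torque-driven pendulum with the saturating friction law used in [2]:
$$y_k^{(2)}=h^2\Big(c_1\sin y_k-c_2\tanh\big(y_k^{(1)}/h\big)+c_3u_k\Big).$$
The coefficients are unknown, except that $1/2\le c_3\le3/2$. With $G=h^2$, Assumption 2 holds with $\gamma=1/2$ and $L=h^2|c_1|+h|c_2|$. This mismatch already exceeds the threshold $1/3$ for second-order extrapolation in Remark 2.

Take $\mu=\cosh(\pi/\sqrt6)\approx1.942<2$. Lemma 1 gives $\beta(\mu)/2=\pi^3/96\approx0.323$, so $b=0.32$ is admissible. For $y^d_k=\sin kh$,
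$$F^d_k=\Big(1-\frac1{c_3}\Big)(y^d_k)^{(2)}+\frac{h^2}{c_3}\Big(c_1\sin y^d_k-c_2\tanh\big((y^d_k)^{(1)}/h\big)\Big).$$

The quotients $(y^d_k)^{(j)}/h^j$ are sinusoids in $t=kh$ of amplitude at most one. On the strip $|\operatorname{Im}t|\le1$ they are bounded, with imaginary parts at most $\sinh1<\pi/2$ in modulus. Hence $F^d$ samples a function that is analytic and $O(h^2)$ on this strip.

Corollary 1(c) applies with $\rho=1$ once $h$ is small. Without noise, and from every initial state,
$$\limsup_k|y_k-y^d_k|=O\big(h^2e^{-0.41/\sqrt h}\big).$$
The same observer and the same $\alpha$ serve all sufficiently small $h$.

## 8. Conclusion

The order of an ultra-local model observer need not be chosen in advance. Under a fixed Lipschitz gain and signal-independent settling times, one nonlinear observer can approach half of the known-order bandwidth at all high orders, and no observer can do better asymptotically. The fraction retained by any linear observer tends to zero. For the difference model with measured state, input-gain mismatch below one and a small state Lipschitz constant, the nonlinear observer gives tracking bounds of all orders together, with a linear bound on the effect of noise.

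The sharp constants are asymptotic in the order. We have not estimated the filter lengths, the settling times or the prefactors, which may be large. Estimating them is the next step toward implementation.
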